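# The policy iteration method when there is no optimal stopping rule

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Van Hee proved that policy iteration solves the stopping problem for a countable Markov chain with nonnegative rewards and costs, provided that an optimal stopping rule exists. We ask what the method does when there is no such rule.

Take any chain and any nonnegative reward function with a finite excessive majorant, and multiply the rewards by independent factors, uniform on $[1-\varepsilon,1]$. We prove that almost surely the expected returns converge to the value function of the perturbed problem, for all initial rules and all nonnegative costs simultaneously. An optimal rule need not exist, before or after the perturbation. Among the distributions on $[0,1]$ whose support contains 1, those which always have this effect are exactly those for which 1 is not an isolated point of the support.

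For exceptional rewards, on one fixed chain, the decisions in one state can follow any prescribed sequence, and the returns in another any prescribed sequence in an interval. We apply the convergence theorem to a random walk which describes the perpetual American call.

## 1. Introduction

Let $X_0,X_1,\dots$ be a Markov chain with transition matrix $P$ on a countable set $S$. Stopping in $i$ yields $r(i)\ge0$, going ahead costs $c(i)\ge0$, and a path which is never stopped yields no reward. The expected return of a stopping time $T$ and the value function are

$$v_T(i):=\mathbb E_i[r(X_T);T<\infty]-\mathbb E_i\Big[\sum_{t<T}c(X_t)\Big],\qquad v:=\sup_T v_T .$$

A function $W\ge 0$ is *excessive* if $PW\le W$. All reward functions in this paper satisfy the following condition.

**Condition A.** The reward function is nonnegative and has a finite excessive majorant.

The smallest such majorant is the value function for $c=0$ (see [4]). Thus we require the supremum of the expected rewards to be finite, where [7] requires this of each of them separately.

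A *stopping rule* is a map $f:S\to\{0,1\}$; it stops at the first entrance into $\{f=0\}$. For a sequence of rules $f_n$ write $\Gamma_n:=\{f_n=0\}$ and $D_n:=\{f_n=1\}$, and let $v_n$ be the expected return of $f_n$. The *policy iteration method* of Howard [8] starts with any rule $f_0$ and puts

**1.1.** $\quad f_{n+1}(i)=0$ if and only if $r(i)\ge -c(i)+Pv_n(i)$.

The value $-\infty$ is allowed for $v_n$ and $Pv_n$. By the Markov property,

**1.2.** $\quad v_n=r$ on $\Gamma_n$, and $v_n=-c+Pv_n$ on $D_n$.

Van Hee [7] shows that $v_n\uparrow v$ if $v_0\ge r$ and an optimal stopping time exists (his assumption C). His second counterexample shows that, without this assumption, a step 1.1 can lower the return. This leaves two questions. How badly can the sequence behave? And does the lack of an optimal rule typically cause failure, or only for special rewards?

To give the second question a meaning, fix a function $\rho$ satisfying condition A and let

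**1.3.** $\quad r(i):=\xi_i\,\rho(i)$,

where the $\xi_i$ are independent with a common distribution $\mu$ on $[0,1]$. The factors are drawn once. After that we have an ordinary stopping problem, to which 1.1 is applied without modification.

**Condition N.** $\mu\big((1-\varepsilon,1)\big)>0$ for every $\varepsilon>0$.

Theorem 1 states that, under conditions A and N, almost surely $v_n\to v$ for every $c\ge0$ and every $f_0$. These may even be chosen with knowledge of the factors. Theorem 2 shows that condition N cannot be weakened for distributions whose support contains 1. Theorem 3 answers the first question. In the example of section 4 no optimal rule exists after the perturbation either, so theorem 1 cannot be reduced to the result of [7].

**Earlier work.** For stopping problems the method was developed further by Irle [9] under the name forward algorithm. Christensen, Irle and Lemburg [2] assign the upper limit of the rewards to a path which is never stopped. They assume that expected rewards are continuous along increasing sequences of stopping times, and the limiting rule is then optimal. The undiscounted convergence theorem of Peng, Stachurski and Yang [11] has a termination hypothesis which also yields an optimal rule.

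Closest to our generality are Miclo and Villeneuve [10], who obtain the value function of a countable chain in continuous time without uniform integrability. They force the stopping sets to decrease and replace the evaluation step by a limit over truncated stopping times. Their iterates therefore need not be the returns of their rules. We know of no earlier general convergence theorem for the actual returns of 1.1 in the absence of an optimal rule.

Perturbing the input of an algorithm at random is the idea of smoothed analysis [12]. Christ and Yannakakis [1] applied it to policy iteration on finite decision processes and found that slow instances survive the perturbation. Here the issue is convergence itself.

## 2. Preparations

Let $W$ be the smallest excessive majorant of $\rho$, and let $0\le r\le\rho$. Then $v_n\le v\le W$. The chain cannot leave the set $\{W=0\}$, and on this set $f_n=0$ and $v_n=v=0$ for $n\ge1$. On $S_+:=\{W>0\}$ we use Doob's transform

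$$Q(i,j):=P(i,j)W(j)/W(i).$$

The missing mass is sent to an absorbing state $\partial$, where the path *dies*. Functions on $S_+$ are given the value 0 at $\partial$. Let $\mathbb Q_i$ and $\mathbb E^Q_i$ refer to this chain. For $g\ge0$ on $S_+$ and a stopping time $T$, summation over paths gives

**2.1.** $\quad\mathbb E_i[(gW)(X_T);T<\infty]=W(i)\,\mathbb E^Q_i[g(X_T);T<\infty]$,

where $gW:=0$ outside $S_+$.

Let $T_B\ge0$ be the entrance time of a set $B$, and put $\pi_B(i):=\mathbb Q_i[T_B<\infty]$. Then $Q\pi_B\le\pi_B$, and by Lévy's zero-one law, almost surely,

**2.2.** $\quad\pi_B(X_t)\to1$ if $B$ is visited infinitely often, and $\pi_B(X_t)\to0$ otherwise.

A path *escapes* if it never dies and visits each state only finitely often. Almost every path which neither dies nor escapes visits all states of some recurrent class of $Q$.

On $S_+$ put $s:=r/W$ and $u_n:=v_n^+/W$. Both have values in $[0,1]$. Dropping the costs in the definition of $v_n$ gives, with $T=T_{\Gamma_n}$,

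**2.3.** $\quad u_n(i)\le\mathbb E^Q_i[s(X_T);T<\infty]\le\pi_{\Gamma_n}(i)$.

On $D_{n+1}$ we have $r<-c+Pv_n\le Pv_n^+$. Together with 1.2 this gives

**2.4.** $\quad s<Qu_n$ and $u_n\le Qu_n$ on $D_{n+1}$.

For $0<\delta<1$ let $G(\delta):=\{i\in S_+\mid\rho(i)\ge(1-\delta)W(i)\}$. The first lemma is a classical argument on nearly optimal stopping times (compare [5]).

**Lemma 1.** $\pi_{G(\delta)}=1$ on $S_+$. Hence almost every escaping path visits infinitely many different states of $G(\delta)$.

**Proof.** The function $(1-\delta)W+\delta\pi_{G(\delta)}W$ is excessive. It equals $W$ on $G(\delta)$ and is at least $(1-\delta)W\ge\rho$ elsewhere. So it dominates $\rho$, and therefore $W$. The second assertion follows from 2.2. □

The next lemma bounds the loss in an improvement step. The loss occurs because a rule need not be equalizing in the sense of Dubins and Savage [3]. Define

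$$C_n:=\{\text{the path escapes and visits }\Gamma_n\text{ only finitely often}\},$$

and put $h_n(i):=W(i)\,\mathbb Q_i[C_n]$ on $S_+$ and $h_n:=0$ elsewhere.

**Lemma 2.** For all $n\ge0$,

$$v_{n+1}\ \ge\ \max\{r,-c+Pv_n\}-h_{n+1}\ \ge\ v_n-h_{n+1}.$$

**Proof.** Put $w:=\max\{r,-c+Pv_n\}$. Then $0\le w\le W$, and $v_n\le w$ by 1.2. Only the first inequality on $S_+$ remains to be proved.

We have $w=r$ on $\Gamma_{n+1}$ and $w\le-c+Pw$ on $D_{n+1}$. With $T=T_{\Gamma_{n+1}}$, iteration yields

$$w(i)\le\mathbb E_i[r(X_T);T\le k]+\mathbb E_i[W(X_k);T>k]-\mathbb E_i\Big[\sum_{t<T\wedge k}c(X_t)\Big].$$

Letting $k\to\infty$ and using 2.1, we obtain

$$w(i)\le v_{n+1}(i)+W(i)\,\mathbb Q_i[T=\infty,\text{ the path never dies}].$$

It now suffices to show that $\Gamma_{n+1}$ meets every recurrent class $R\subset S_+$ of $Q$. Suppose $R\subset D_{n+1}$. By 2.4, $u_n$ is bounded and subharmonic on $R$, hence equal to a constant $\gamma$, and $0\le s<\gamma$ on $R$. Since $u_n=s$ on $\Gamma_n$, the class $R$ does not meet $\Gamma_n$. Then 2.3 gives $\gamma=0$, a contradiction. □

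For the rest of this section let $r$ be given by 1.3, assume condition N, and write $\eta_i:=1-\xi_i$. We construct random sets $K_0,K_1,\dots$ which depend on neither $c$ nor $f_0$. From a state of $K_m$, $m\ge 1$, the chain will have a fair chance of being stopped even after $m$ improvement steps from the rule which stops everywhere.

First we choose constants. Let $\eta$ have the distribution of the $\eta_i$. Take $\kappa_0\in(0,1)$ with $p_0:=\Pr[\eta>\kappa_0]>0$, and put $\lambda_0:=\kappa_0$ and $N_0:=1$. Given $\kappa_m,\lambda_m,p_m,N_m$, put

$$\alpha_m:=\frac{p_m}{4\,(4/p_m+1+N_m)},\qquad\delta_m:=\frac{\alpha_m\lambda_m}{4},\qquad a_m:=\Pr[\eta\le\delta_m],\qquad M_m:=\Big\lceil\frac4{p_ma_m}\Big\rceil .$$

By condition N we have $a_m>0$, and we can choose $\kappa_{m+1}\in(0,\delta_m)$ with

$$q_m:=\Pr[\eta>\kappa_{m+1}\mid\eta\le\delta_m]>0.$$

Finally put

$$N_{m+1}:=M_m+N_m,\qquad\lambda_{m+1}:=\tfrac12\alpha_m\kappa_{m+1},\qquad p_{m+1}:=\tfrac12p_m\,q_m^{N_{m+1}}.$$

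These choices give $\kappa_{m+1}<\delta_m<\lambda_m\le\kappa_m$ and

**2.5.** $\quad(1-a_m)^{M_m}\le p_m/4,\qquad\alpha_ma_mN_{m+1}\le p_m/4$.

Now define

$$Z_m:=\{y\in G(\delta_m)\mid\eta_y\le\delta_m\},\qquad Z'_m:=\{y\in G(\delta_m)\mid\eta_y\le\kappa_{m+1}\},$$

**2.6.** $\quad K_0:=\{y\in S_+\mid\eta_y>\kappa_0\},\qquad K_{m+1}:=\{y\in Z_m\setminus Z'_m\mid\mathbb Q_y[T_{K_m}<T_{Z'_m}]\ge\alpha_m\}$.

By induction, $K_m$ is a measurable function of the truncated variables $\max\{\eta_y,\kappa_m\}$, $y\in S_+$. Also $\eta_y>\kappa_m$ on $K_m$, so $K_m$ and $Z_m$ are disjoint. From $s=(1-\eta)\rho/W$ we get

**2.7.** $\quad s\le1-\lambda_0$ on $K_0$, $\qquad s\ge1-\tfrac12\alpha_m\lambda_m$ on $Z_m$, $\qquad s\le1-\kappa_{m+1}$ on $S_+\setminus Z'_m$.

Let $\tau(\delta,N)$ be the first time at which $N$ different states of $G(\delta)$ have been visited. It does not depend on the factors. For a finite set $F\subset S_+$, let $\mathbf P_i^F$ be the following joint law. The path has law $\mathbb Q_i$, the $\eta_y$ with $y\in F$ are frozen at arbitrary values, and the other $\eta_y$ are drawn as before, independently of the path.

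**Lemma 3.** For all $m$, $i\in S_+$, $F$ and all frozen values,

$$\mathbf P_i^F\big[\tau(\kappa_m,N_m)=\infty\ \text{ or }\ T_{K_m\cup F}\le\tau(\kappa_m,N_m)\big]\ge p_m .$$

**Proof.** For $m=0$, the first state of $G(\kappa_0)$ on the path either lies in $F$ or belongs to $K_0$ with probability $p_0$.

Assume the assertion for $m$. We omit the index $m$ from $p,\alpha,\delta,a,q,M,Z,Z'$, and write $N:=N_{m+1}$, $\tau':=\tau(\delta,M)$ and $\tau:=\tau(\delta,N)$. Let

$$B:=\{\tau=\infty\text{ or }T_F\le\tau\},\qquad\beta:=\mathbb Q_i[B].$$

Since $\tau\le\tau(\kappa_{m+1},N)$, it is enough to show that $B\cup\{T_{K_{m+1}}\le\tau\}$ has probability at least $p_{m+1}$.

*A visit to $Z$ followed by a visit to $K_m$.* Apply the induction hypothesis to the path from time $\tau'$ onward, noting that $\{\tau'=\infty\}\subset B$. On $B^c$ the path avoids $F$ during $[\tau',\tau]$, and in this interval it visits at least $N_m$ different states of $G(\delta)\subset G(\kappa_m)$. Hence

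$$\mathbf P_i^F[B^c,\ K_m\text{ is visited during }[\tau',\tau]]\ge p-\beta .$$

Given a path in $B^c$, each of its first $M$ different states in $G(\delta)$ lies in $Z$ with probability $a$, independently. By 2.5, the following event therefore has probability at least $3p/4-\beta$: the path lies in $B^c$, and by time $\tau$ it has made a visit to $Z$ and a later visit to $K_m$.

*Discarding unlikely passages.* Let $t_1<t_2<\dots$ be the times at which a new state of $Z$ is visited, and let $O_j:=\{X_{t_1},\dots,X_{t_j}\}$. Let $A_j$ be the event that $t_j<\infty$ and that after $t_j$ the path enters $K_m$ before $Z\setminus O_j$. Given all the factors and the path up to $t_j$, the probability of $A_j$ is

$$e_j:=\mathbb Q_{X_{t_j}}[T_{K_m}<T_{Z\setminus O_j}].$$

On the event found above, $A_j$ occurs for some $j$ with $t_j\le\tau$: take the last $t_j$ before the visit to $K_m$.

The expected number of finite $t_j\le\tau$ with $X_{t_j}\notin F$ is at most $aN$. By conditioning at each $t_j$, the probability that $A_j$ occurs for such an index with $e_j<\alpha$ is at most $\alpha aN\le p/4$. Consequently

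$$A:=B^c\cap\{e_j\ge\alpha\text{ for some }j\text{ with }t_j\le\tau\}$$

has probability at least $p/2-\beta$.

*Revealing the small values of $\eta$.* The event $A$ is determined by the path and the variables $\max\{\eta_y,\delta\}$. Condition on these data. On $A$ at most $N$ states of $Z$ are visited up to time $\tau$, and none is in $F$. With conditional probability at least $q^N$ they all lie outside $Z'$.

In that case, for an index $j$ as in $A$, we have $X_{t_j}\in Z\setminus Z'$ and $Z'\subset Z\setminus O_j$. So $X_{t_j}\in K_{m+1}$ by 2.6. The probability to be estimated is thus at least

$$\beta+q^N(p/2-\beta)\ge q^Np/2=p_{m+1}.\qquad\square$$

**Lemma 4.** For almost every choice of the factors the following holds. For all $m$ and all $i\in S_+$, $\mathbb Q_i$-almost every escaping path visits $K_m$ infinitely often.

**Proof.** Fix $m$ and $i$, and work under $\mathbf P:=\mathbf P_i^\emptyset$. Let $\Lambda$ be the event that the path escapes and visits $K_m$ only finitely often. Take finite sets $F_k\uparrow S_+$, and let $\mathcal G_k$ be generated by $X_0,\dots,X_k$ and the $\eta_y$ with $y\in F_k$.

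For $t\ge k$ let $E_t$ be the event of lemma 3, with $F=F_k$, for the path $X_t,X_{t+1},\dots$. It holds trivially if $X_t=\partial$. By lemma 3 and the Markov property, $\mathbf P[E_t\mid\mathcal G_k]\ge p_m$. Hence

$$\mathbf P[E_t\text{ occurs for infinitely many }t\mid\mathcal G_k]\ge p_m.$$

On $\Lambda$ the path eventually avoids $K_m\cup F_k$, while by lemma 1 it almost surely visits infinitely many different states of $G(\kappa_m)$. So on $\Lambda$ only finitely many $E_t$ occur, and $\mathbf P[\Lambda\mid\mathcal G_k]\le1-p_m$.

As $k\to\infty$ the left side tends to the indicator of $\Lambda$. Therefore $\mathbf P[\Lambda]=0$. Fubini's theorem completes the proof, since there are countably many pairs $(m,i)$. □

## 3. Policy iteration with perturbed rewards

The next lemma holds for every choice of the factors, every $c\ge0$ and every $f_0$.

**Lemma 5.** Fix $n\ge 0$. Let $\varphi:S_+\to[0,1]$ satisfy $Q\varphi\le\varphi$ and $u_n\le s+\varphi$. Then for all $m\ge0$

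1) $u_{n+m}\le1-\lambda_m+\varphi$ on $K_m$,

2) $\pi_{\Gamma_{n+m+1}}\ge\alpha_m/2-\varphi/\lambda_m$ on $K_{m+1}$.

**Proof.** For $m=0$, assertion 1 follows from 2.7. We assume assertion 1 for $m$ and deduce assertion 2 for $m$ and assertion 1 for $m+1$.

Let $y\in K_{m+1}$, $T:=T_{\Gamma_{n+m+1}}$ and $\sigma:=T_{K_m}$. We claim that

**3.1.** $\quad\mathbb Q_y[T<T_{Z'_m}]\ge\alpha_m/2-\varphi(y)/\lambda_m$.

This is clear if $y\in\Gamma_{n+m+1}$, because $y\notin Z'_m$. Otherwise $T\ge1$, and also $\sigma\ge1$ because $y\in Z_m$. Put $L:=1-u_{n+m}$, so that $L(\partial)=1$. By 2.4 the process $L(X_{t\wedge T})$, $t\ge1$, is a nonnegative supermartingale. By 2.4 and 2.7,

$$\mathbb E^Q_y[L(X_1)]<1-s(y)\le\tfrac12\alpha_m\lambda_m .$$

On $K_m$ we have $L+\varphi\ge\lambda_m$. Optional stopping, applied to $L$ and to $\varphi$, gives

$$\lambda_m\,\mathbb Q_y[\sigma<\infty,\ \sigma\le T]\le\tfrac12\alpha_m\lambda_m+\varphi(y).$$

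On the other hand $\mathbb Q_y[\sigma<T_{Z'_m}]\ge\alpha_m$ by 2.6. Subtracting, we find that $T<\sigma<T_{Z'_m}$ has probability at least $\alpha_m/2-\varphi(y)/\lambda_m$. This proves 3.1, and hence assertion 2.

On $\{T<T_{Z'_m}\}$ we have $s(X_T)\le1-\kappa_{m+1}$. So 2.3 and 3.1 give

$$u_{n+m+1}(y)\le1-\kappa_{m+1}\big(\alpha_m/2-\varphi(y)/\lambda_m\big)\le1-\lambda_{m+1}+\varphi(y),$$

since $\kappa_{m+1}<\lambda_m$. □

**Theorem 1.** Let $\rho$ satisfy condition A, with smallest excessive majorant $W$. Let $\mu$ satisfy condition N and let $r$ be given by 1.3. With probability one, the following assertions hold for all $c\ge0$ and all initial rules $f_0$.

1) $v_n\to v$ pointwise. For each $i$ and all sufficiently large $n$, $f_n(i)=0$ if and only if $v(i)=r(i)$.

2) $\sum_{n\ge0}(v_n-v_{n+1})^+\le W$.

3) If $f_0\equiv0$, then $v_n$ and $f_n$ are nondecreasing in $n$.

**Proof.** Fix factors for which the conclusion of lemma 4 holds, and then any $c$ and $f_0$.

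By 2.3 we may apply lemma 5 with $\varphi=\pi_{\Gamma_n}$. Almost every path in $C_n$ visits $K_{m+1}$ infinitely often, and along it $\varphi(X_t)\to0$ by 2.2. Hence

$$\limsup_{t\to\infty}\pi_{\Gamma_{n+m+1}}(X_t)\ge\alpha_m/2>0.$$

By 2.2 the path then visits $\Gamma_{n+m+1}$ infinitely often, so it is not in $C_{n+m+1}$. Thus the events $C_0,C_1,\dots$ are pairwise disjoint up to null sets: an escaping path can be lost in at most one iteration. It follows that

**3.2.** $\quad\sum_nh_n\le W$.

Lemma 2 now gives assertion 2, and also $|v_n|\le W$ for $n\ge1$.

Let $z:=\liminf_n v_n$. Since $h_n\to0$, lemma 2 and Fatou's lemma give $z\ge r\ge0$ and $z\ge-c+Pz$. Hence for every stopping time $T$

$$z(i)\ge\mathbb E_i[r(X_T);T\le k]-\mathbb E_i\Big[\sum_{t<T\wedge k}c(X_t)\Big].$$

The right side tends to $v_T(i)$ as $k\to\infty$. So $z\ge v$, and $v_n\to v$ because $v_n\le v$.

By dominated convergence $Pv_n\to Pv$, and lemma 2 gives $v=\max\{r,-c+Pv\}$ in the limit. If $v(i)>r(i)$, it follows that $f_n(i)=1$ for large $n$. If $v(i)=r(i)$, then $-c(i)+Pv_n(i)\le r(i)$ for all $n$, so $f_n(i)=0$ for $n\ge1$. This proves assertion 1.

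If $f_0\equiv0$, then $u_0=s$, and lemma 5 applies with $n=0$ and $\varphi=0$. The argument above now shows that $h_n=0$ for all $n\ge1$. So $v_n$ is nondecreasing by lemma 2, and $f_n$ is nondecreasing by 1.1. □

### Counterexamples

Suppose that 1 belongs to the support of $\mu$. Then condition N fails precisely when 1 is an isolated atom.

**Theorem 2.** There are a chain and a bounded positive function $\rho$ with the following property. If 1 is an isolated point of the support of $\mu$, then for $c=0$ and $f_0\equiv0$ the sequence $v_n$ almost surely does not converge to $v$.

**Proof.** Let $S$ consist of levels $k=1,2,\dots$, where level $k$ has $k$ states. From level $k$ the chain jumps to a uniformly chosen state of level $k+1$. On level $k$ let $\rho$ equal $\rho_k:=k/(k+1)$. Then $W=1$ and $Q=P$.

Let $a:=\mu(\{1\})>0$, and choose $\delta\in(0,1)$ with $\mu((1-\delta,1))=0$. Call $i$ a *top state* if $\xi_i=1$. By Hoeffding's inequality and the Borel–Cantelli lemma, the fraction $b_k$ of top states in level $k$ tends to $a$ almost surely. Fix such factors. The chain then visits top states infinitely often, so $v=1$.

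Let $\bar v_n(k)$ be the average of $v_n$ over level $k$. On this level $f_{n+1}$ stops exactly where $r\ge\bar v_n(k+1)$. So a set $\Gamma_n$ which meets a level contains all top states of that level.

Suppose that every $\Gamma_n$ meets infinitely many levels. Then every $\Gamma_n$ is almost surely visited infinitely often, and $h_n=0$. Lemma 2 gives

$$\bar v_{n+1}(k)\ge b_k\rho_k+(1-b_k)\,\bar v_n(k+1).$$

By induction, $\liminf_k\bar v_n(k)\ge1-(1-a)^n$ for $n\ge1$. Choose $n$ with $(1-a)^n<\delta$. On all high levels $\Gamma_{n+1}$ then contains only top states. Since it is reached almost surely, $\bar v_{n+1}(k+1)\ge\rho_{k+1}>\rho_k$ for large $k$. Hence $\Gamma_{n+2}$ misses all high levels, a contradiction.

So some $\Gamma_n$ misses all levels from some $k_0$ on. On these levels $v_n=0$ and $f_{n+1}=f_0$. The chain cannot leave them, so there the iteration is periodic and the return is 0 infinitely often. □

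**Corollary.** Let 1 belong to the support of $\mu$. Almost sure convergence $v_n\to v$ holds for all chains, all $\rho$ satisfying condition A, all $c\ge0$ and all $f_0$ if and only if $\mu$ satisfies condition N.

Failure need not be periodic. The next construction assembles small chains as switching elements. Fearnley and Savani [6] used such elements to simulate circuits by policy iteration in finite decision processes, where the returns are monotone.

**Theorem 3.** Let $0<\varepsilon\le1/4$. There is a chain with two marked states $i_1,i_2$ which has the following property. For any sequences $\omega_n\in\{0,1\}$ and $y_n\in(1-\varepsilon,1]$ there is a reward function with $1-\varepsilon\le r\le1+\varepsilon$ such that, for $c=0$ and $f_0\equiv0$,

$$f_n(i_1)=\omega_n\quad\text{and}\quad v_n(i_2)=y_n\qquad\text{for all }n\ge1 .$$

**Proof.** All rewards are 1 unless stated otherwise. The *signal* of a probability distribution $\nu$ on states is the sequence $\sum_j\nu(j)v_n(j)$. Each new part of the chain will lead only into itself and into earlier parts, so it does not change their signals.

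*Gates.* Let $\nu$ have a signal $b_n\in[1,2]$. Fix $\theta_k\in(0,1)$ with $\prod_{k\ge0}(1-\theta_k)=1/2$. A gate with input $\nu$ has states $g_0,g_1,\dots$. From $g_k$ the chain moves to $g_{k+1}$ with probability $1-\theta_k$, and otherwise jumps according to $\nu$. We call $g_0$ the head. The gate is *shut* at step $n$ if $f_n$ stops in all its states, and *open* if $f_n$ stops in none.

If it is shut, then $Pv_n(g_k)=1+\theta_k(b_n-1)$. So at step $n+1$ it is open if $b_n>1$ and shut if $b_n=1$. If it is open, then $Pv_n(g_k)=v_n(g_k)\le b_n/2\le1$, so it is shut at step $n+1$. The return at the head is 1 when the gate is shut and $b_n/2$ when it is open.

*Pulses.* Fix $t\ge0$. Take states $d_0,\dots,d_{t+1}$, where $d_0$ is absorbing and $d_k$ leads to $d_{k-1}$. Give $d_0$ the reward $1+\varepsilon x$, with $x\in\{0,1\}$. By induction,

$$v_n(d_k)=1+\varepsilon x\,1_{\{n\ge k\}}.$$

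Attach one gate with input $d_t$ and one with input $d_{t+1}$. If $x=0$ both stay shut. If $x=1$ the first is open at steps $t+1,t+3,\dots$ and the second at steps $t+2,t+4,\dots$. So the average return at the two heads is $1-\frac14(1-\varepsilon)x\,1_{\{n>t\}}$.

Define $\gamma\in(0,1)$ by $\gamma\varepsilon=\frac14(1-\gamma)(1-\varepsilon)$. The distribution with weight $\gamma$ at $d_t$ and weight $(1-\gamma)/2$ at each head has the signal $1+\gamma\varepsilon x\,1_{\{n=t\}}$.

*Sources.* Take a separate pulse for each $t\ge0$, with parameter $x_t$, and mix the distributions with weights $2^{-t-1}$. The resulting *source* has the signal $1+\gamma\varepsilon2^{-n-1}x_n$. The sequence $(x_t)$ enters only through the rewards.

*The marked states.* From $i_1$ the chain jumps according to a source with $x_{n-1}=\omega_n$. Then $f_n(i_1)=\omega_n$.

Write $4(1-y_n)=\sum_{j\ge1}2^{-j}z_{j,n}$ with $z_{j,n}\in\{0,1\}$. For each $j\ge1$ and $e\in\{0,1\}$ take a gate whose input is a separate source, with $x_{n-1}=z_{j,n}$ if $n\equiv e\pmod 2$ and $x_{n-1}=0$ otherwise. This gate is open exactly at the steps $n\ge1$ with $n\equiv e$ and $z_{j,n}=1$. At those steps its input signal is 1, so its head has return $1/2$.

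From $i_2$ the chain jumps to the head of gate $(j,e)$ with probability $2^{-j-1}$. Then $Pv_0(i_2)=1$ and

$$Pv_n(i_2)=1-\sum_{j\ge1}2^{-j-2}z_{j,n}=y_n\qquad(n\ge1).$$

Put $r(i_2):=1-\varepsilon$. Then $f_n(i_2)=1$ for all $n\ge1$, and so $v_n(i_2)=y_n$. □

Theorem 1, with $\rho\equiv1+\varepsilon$, applies to this same chain. The method therefore converges for almost every point of the cube $[1-\varepsilon,1+\varepsilon]^S$ with the product of uniform distributions. All the nonconvergent behaviour of theorem 3 takes place in a null set of that cube.

## 4. An application

In general the perturbation changes the value function. If the factors lie in $[1-\varepsilon,1]$, the change is at most $\varepsilon W$. In problems without costs where it always pays to wait, there is no change at all.

**Lemma 6.** Assume conditions A and N, and let $c=0$ and $\rho<W$ on $S_+$. Almost surely the following assertions hold.

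1) $v=W$, and from no state of $S_+$ is there an optimal stopping time, either for $r$ or for $\rho$.

2) For every $f_0$, the rules $f_n$ computed for $r$ have returns under the original reward $\rho$ which converge to $W$.

**Proof.** Let $i\in S_+$. By lemma 1 each set $G(1/k)$, $k\ge2$, is reached $\mathbb Q_i$-almost surely. These sets decrease to the empty set, so the path visits infinitely many different states of each.

By independence and Fubini's theorem, for almost all factors the set $\{y\in G(1/k)\mid\eta_y\le1/k\}$ is then reached with $\mathbb Q_i$-probability one. By 2.1, $v(i)\ge(1-1/k)^2W(i)$ for all $k$, so $v=W$. Since $r\le\rho<W$ on $S_+$, formula 2.1 also shows that every stopping time yields less than $W(i)$.

The return of $f_n$ under $\rho$ lies between $v_n$ and $W$. So assertion 2 follows from theorem 1. □

**The perpetual call.** Let $S=\mathbb Z\cup\{\dagger\}$, with $\dagger$ absorbing and

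**4.1.** $\quad P(i,i+1)=\beta p,\qquad P(i,i-1)=\beta(1-p),\qquad P(i,\dagger)=1-\beta$.

Here $0<p<1$, and $\beta\in(0,1)$ is the discount factor. The price of a share in state $i$ is $b^i$, where $b>1$ and $\beta\big(pb+(1-p)/b\big)=1$. Let $c=0$ and

**4.2.** $\quad\rho(i)=(b^i-1)^+,\qquad\rho(\dagger)=0$.

The function $b^i$, extended by 0 at $\dagger$, is harmonic and dominates $\rho$. Also $P^k\rho(i)\ge b^i-\beta^k$. Hence $W(i)=b^i$, and lemma 6 applies. Moreover,

**4.3.** $\quad P\rho\ge\rho$ on $S$, and $P\rho(i)=b^i-\beta>\rho(i)$ for $i\ge1$.

**Theorem 4.** For the problem 4.1, 4.2, start the method with $f_0\equiv0$.

1) Without perturbation, the sequence $f_n$ has period 2.

2) If $\mu$ has exactly two support points $\theta$ and 1, with $0<\theta<1$, then $f_n$ almost surely has period 3.

3) If $\mu$ satisfies condition N, then almost surely $v_n(i)\uparrow b^i$ for all $i\in\mathbb Z$, although no optimal rule exists.

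**Proof.** 1) By 4.3, $\Gamma_1\subset\{\rho=0\}$. Hence $v_1=0$ and $f_2\equiv0$.

2) If $i\ge1$ and $\xi_i=\theta$, then $Pr(i)\ge\theta P\rho(i)>r(i)$, so $i\in D_1$. Thus $r=\rho$ on $\Gamma_1$.

If $i$ is large, $\xi_i=1$ and $\xi_{i-1}=\xi_{i+1}=\theta$, then $Pr(i)=\theta(b^i-\beta)\le r(i)$. So $\Gamma_1$ almost surely contains arbitrarily large integers. It also contains $\dagger$. Its entrance time is therefore almost surely finite, and $\rho(X_t)$ is bounded up to that time.

Optional stopping and 4.3 give $v_1\ge\rho$. Hence $Pv_1(i)>r(i)$ for all $i\ge1$. It follows that $\Gamma_2\subset\{\rho=0\}$, $v_2=0$ and $f_3\equiv0$.

3) This follows from theorem 1 and lemma 6. □

## Literature

[1] CHRIST, M., YANNAKAKIS, M.; The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083 (2022).

[2] CHRISTENSEN, S., IRLE, A., LEMBURG, J.P.; Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems. arXiv:2111.13443 (2021).

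[3] DUBINS, L.E., SAVAGE, L.J.; How to gamble if you must. McGraw-Hill (1965).

[4] DYNKIN, E.B., YUSHKEVICH, A.A.; Markov processes: theorems and problems. Plenum Press (1969).

[5] EL KAROUI, N.; Les aspects probabilistes du contrôle stochastique. Lecture Notes in Mathematics 876, Springer (1981).

[6] FEARNLEY, J., SAVANI, R.; The complexity of the simplex method. Proceedings of the 47th ACM Symposium on Theory of Computing (2015).

[7] VAN HEE, K.M.; The policy iteration method for the optimal stopping of a Markov chain with an application. Lecture Notes in Computer Science 41, Springer (1976).

[8] HOWARD, R.A.; Dynamic programming and Markov processes. MIT Press (1960).

[9] IRLE, A.; A forward algorithm for solving optimal stopping problems. Journal of Applied Probability 43, 102–113 (2006).

[10] MICLO, L., VILLENEUVE, S.; On the forward algorithm for stopping problems on continuous-time Markov chains. Journal of Applied Probability 58, 1043–1063 (2021). Preprint version: arXiv:1904.10685, section 4.1.

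[11] PENG, C., STACHURSKI, J., YANG, J.; Dynamic programming without contractivity. arXiv:2606.12777 (2026).

[12] SPIELMAN, D.A., TENG, S.-H.; Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM 51, 385–463 (2004).
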